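# No Way Around the Loss: The Most Conservative Geometry for Momentum Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding momentum to a Euclidean gradient flow often destroys conservation laws. Matrix factorization of moderate width loses one law per hidden neuron, and ReLU networks lose all of them. We determine how many can be recovered by changing the geometry. We allow any friction and any preconditioner depending smoothly on time, position and velocity, provided the preconditioner is positive definite at the origin. We prove that every homogeneous polynomial model has a most conservative geometry. This geometry is constant, no other has more generically independent laws, and its laws contain those of every constant geometry up to a linear change of variables. A linear-algebra test shows that the Euclidean geometry is most conservative for linear networks of all depths and widths, for tensor networks and for ReLU networks. For these models the loss cannot be repaired. We also find the exact maximum when degeneracy at the origin is allowed, and we show that the test fails for gradient flows.

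## 1. Introduction

A conservation law restricts where training can go, whatever the data. The number of such laws depends on the architecture and on the optimizer. We fix the architecture and maximize over the optimizer's geometry.

**Conservation loss.** Gradient flows of linear and ReLU networks preserve balancedness relations (Arora et al., 2018; Du et al., 2018), which Marcotte et al. (2023) count with a Lie algebra. The closest work to ours is Marcotte et al. (2024), cited below as [MGP]. It extends this count to momentum flows with a preconditioner $M(t,\theta,\dot\theta)$. For Euclidean factorization with $r$ hidden neurons and $r$ not too large, momentum leaves $r(r-1)/2$ laws instead of $r(r+1)/2$. For two-layer ReLU networks it leaves none. Deeper networks and two mirror geometries are examined there by symbolic computation on small instances.

Later work covers more architectures (Marcotte et al., 2025; Nguyen & Montúfar, 2026). Yi & You (2026) obtain complete lists of Euclidean momentum laws for classes of deep linear networks and transformers. In these results the geometry is fixed in advance.

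**The role of the geometry.** A symmetry of the cost gives a momentum law when it also preserves the kinetic energy (Wibisono et al., 2016; Tanaka & Kunin, 2021). One may therefore hope that a better adapted geometry keeps more laws. For constant geometries and linear symmetries, the conjugacy of maximal compact subgroups limits this hope. That argument says nothing about laws that do not come from a symmetry, or about flows with no Lagrangian. Our bounds apply to all $\mathcal C^1$ laws.

**Tools from control and invariant theory.** We reduce to constant geometries by a homogeneous approximation, as in control theory (Hermes, 1991). We then use algebras of polynomials closed under the Laplacian, studied by Mendes & Radeschi (2020). Such closure is known for singular Riemannian foliations of spheres and Euclidean spaces, through focal points (Alexandrino & Radeschi, 2015; Lytchak & Radeschi, 2018). Appendix B gives an algebraic version of that argument which assumes no foliation. Our comparison of geometries builds on the convexity method of Kempf & Ness (1979).

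**Contributions.**

- Every homogeneous model has a **most conservative geometry**, whose laws are **unique up to a linear change of variables** (Theorem 2.2).
- We give a **test for the Euclidean geometry to be most conservative** (Theorem 2.4). Linear, tensor and ReLU networks pass it, so **the Euclidean counts of [MGP] cannot be improved** (Corollary 4.2, Theorem 4.4).
- We classify the **optimal constant preconditioners** of deep linear networks (Theorem 4.3).
- We find the **sharp bound for degenerate geometries** (Proposition 4.5), and show that **the test is specific to momentum** (Example 4.8).

## 2. Conservation Laws in an Arbitrary Geometry

### 2.1 Momentum dynamics

A *model* is a tuple $\phi=(\phi_1,\dots,\phi_d)$ of nonzero homogeneous polynomials on $\mathbb R^D$, of degrees $q_i\ge1$. Costs have the form $\mathcal E=F\circ\phi$. We study
$$\ddot\theta=b(t,\theta,\dot\theta)-M(t,\theta,\dot\theta)\nabla\mathcal E(\theta).\tag{1}$$
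A *geometry* is a pair $(b,M)$ of $\mathcal C^\infty$ maps on an open set $\tilde\Omega$ of states $\alpha=(t,\theta,v)\in\mathbb R^{2D+1}$. It does not depend on the data. The flows of [MGP] have $b=-\tau(t)v$.

**Definition 2.1.** A geometry is *regular* if $\tilde\Omega$ contains a state $(t_0,0,0)$ at which $M$ is symmetric positive definite. It is *constant* if $M$ is a constant positive definite matrix and $b=-\tau(t)v$.

Regular geometries include Riemannian metrics on $\mathbb R^D$, with or without Christoffel terms, and mirror flows whose potential is smooth with positive definite Hessian at $0$. Weight decay and nonlinear friction can be put in $b$.

### 2.2 Counting laws

A *conservation law* is a $\mathcal C^1$ function, on an open subset of $\tilde\Omega$, that is annihilated by
$$\chi_0=\partial_t+v\cdot\partial_\theta+b\cdot\partial_v,\qquad \chi_i=(M\nabla\phi_i)\cdot\partial_v\quad(1\le i\le d).$$
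Equivalently, it is conserved by (1) for every smooth $F$. This is Definition 2.17 of [MGP]. Their Theorem 2.16 identifies it with conservation for all data sets in the case of linear networks and two-layer ReLU networks.

Let $N(\alpha)$ be the largest number of laws, defined near $\alpha$, with independent gradients at $\alpha$. It is lower semicontinuous. Let $\mathrm{Lie}(\alpha)$ be the span at $\alpha$ of the $\chi_i$ and their iterated brackets. A $\mathcal C^1$ law is annihilated by these brackets, as one sees in the sense of distributions. Hence
$$N(\alpha)\le 2D+1-\dim\mathrm{Lie}(\alpha).\tag{2}$$
By the Frobenius theorem, equality holds where the dimension is locally constant.

Consider a constant geometry $M=LL^\top$ and a primitive $\gamma$ of $\tau$. In the coordinates $s=\int e^{-\gamma}dt$, $x=L^{-1}\theta$, $y=e^{\gamma}L^{-1}v$, the $\chi_i$ become nonvanishing multiples of
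$$X_0=\partial_s+y\cdot\partial_x,\qquad K_{\phi_i\circ L},\qquad\text{where }K_f=\nabla f(x)\cdot\partial_y.\tag{3}$$
These fields are polynomial. So $N(\alpha)$ takes a single value $N_M$ on a dense open set, and $N_M$ does not depend on $\tau$. We set $N_\star=\max_M N_M$.

### 2.3 The most conservative geometry

**Theorem 2.2.** *Let $\phi$ be any model, and let $M_\star$ be a constant geometry with $N_{M_\star}=N_\star$.*

1. *For every constant geometry $M$ with the same $\tau$, there is an invertible $P$ with $PM_\star P^\top=M$ such that, whenever $h$ is a law for $M$, the function $h(t,P\theta,Pv)$ is a law for $M_\star$. If $N_M=N_\star$, the converse also holds.*
2. *For every regular geometry, $N(\alpha)\le N_\star$ on an open set whose closure contains $(t_0,0,0)$. In particular, a family of laws that is independent on a dense subset of $\tilde\Omega$ has at most $N_\star$ members.*
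3. *If a regular geometry is analytic and $\tilde\Omega$ is connected, then $N(\alpha)\le N_\star$ at every state.*

To identify $M_\star$, we give polynomials the Fischer inner product. Distinct monomials are orthogonal for it, and $\|x^a\|^2=a_1!\cdots a_D!$. For a tuple $\xi$ of homogeneous polynomials and a matrix $X$, put
$$\beta(\xi)_{jl}=\sum_i\langle\partial_j\xi_i,\partial_l\xi_i\rangle,\qquad T_Xf(x)=\langle Xx,\nabla f(x)\rangle .$$

**Definition 2.3.** The model $\phi$ is *Gram-stable* if each $T_{\beta(\phi)}\phi_i$ is a linear combination of $\phi_1,\dots,\phi_d$.

This is a variant of being a critical point for the norm of the moment map (see Jablonski, 2008).

**Theorem 2.4.** *If $\phi$ is Gram-stable, then $N_\star=N_{\mathrm{Id}}$. One can thus take $M_\star=\mathrm{Id}$ in Theorem 2.2.*

## 3. Bounding the Number of Conservation Laws

By (2), we need lower bounds on the dimension of a Lie algebra that hold for all geometries at once.

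### 3.1 From variable to constant geometries

Near the origin, a regular geometry generates at least as many directions as its value there. The proof is in Appendix A.

**Proposition 3.1.** *For a regular geometry, let $M_0=M(t_0,0,0)$. There are states $\alpha$ arbitrarily close to $(t_0,0,0)$ with $\dim\mathrm{Lie}(\alpha)\ge2D+1-N_{M_0}$.*

*Proof of Theorem 2.2(2) and (3).* The set where $\dim\mathrm{Lie}(\alpha)\ge2D+1-N_\star$ is open, so (2) gives the second item. In the analytic case this set contains the complement of the zeros of a nonzero analytic minor, so it is dense. Lower semicontinuity of $N$ gives the third item. ∎

### 3.2 Potentials that destroy no law

Let $E$ be the space of tuples of homogeneous polynomials of degrees $q_1,\dots,q_d$. For $\psi\in E$, let $\mathcal D(\psi)$ be the span of $X_0$, the $K_{\psi_i}$ and their iterated brackets, over the field of rational functions of $(s,x,y)$. It is closed under brackets, and
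$$N_{LL^\top}=2D+1-\dim\mathcal D(\phi\circ L).$$
Define
$$\mathcal B(\psi)=\{f\in\mathbb R[x]:K_f\in\mathcal D(\psi)\},\qquad B(\psi)=\{\xi\in E:\xi_i\in\mathcal B(\psi)\text{ for all }i\}.$$
Then $\xi\in B(\psi)$ if and only if $\mathcal D(\xi)\subseteq\mathcal D(\psi)$. In that case, a $\mathcal C^1$ function annihilated by $X_0$ and the $K_{\psi_i}$ is annihilated by the $K_{\xi_i}$, first on a dense set and then everywhere. For orthogonal $k$ we have $B(\psi\circ k)=B(\psi)\circ k$ and $\dim\mathcal D(\psi\circ k)=\dim\mathcal D(\psi)$.

Call a subspace $B\subseteq E$ *Gram-closed* if $T_{\beta(\xi)}B\subseteq B$ for every $\xi\in B$. The next result, proved in Appendix B, is where the second order of the dynamics enters.

**Proposition 3.2.** *The set $\mathcal B(\psi)$ is an algebra. It contains every polynomial that is algebraic over it, and it is closed under the Laplacian. The subspace $B(\psi)$ is Gram-closed.*

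### 3.3 Comparing two geometries

The following propositions are proved in Appendices C and D.

**Proposition 3.3.** *If $\phi$ is Gram-stable and $L$ is invertible, then $\phi\circ k\in B(\phi\circ L)$ for some orthogonal $k$.*

**Proposition 3.4.** *Let $B_1,B_2\subseteq E$ be Gram-closed subspaces that both meet the orbit $\phi\circ GL_D$. Then there are $\psi\in\phi\circ GL_D$ and an orthogonal $k$ with $\psi\in B_1$ and $\psi\circ k\in B_2$.*

*Proof of Theorem 2.4.* Proposition 3.3 gives $\dim\mathcal D(\phi)=\dim\mathcal D(\phi\circ k)\le\dim\mathcal D(\phi\circ L)$ for every $L$. ∎

*Proof of Theorem 2.2(1).* Write $M_\star=L_\star L_\star^\top$ and $M=LL^\top$. Apply Proposition 3.4 to $B(\phi\circ L_\star)$ and $B(\phi\circ L)$, and replace $L$ by $Lk^\top$. This gives $\psi\in\phi\circ GL_D$ with
$$\mathcal D(\psi)\subseteq\mathcal D(\phi\circ L_\star)\cap\mathcal D(\phi\circ L).$$
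The dimension of $\mathcal D(\phi\circ L_\star)$ is minimal on the orbit. So $\mathcal D(\phi\circ L_\star)=\mathcal D(\psi)\subseteq\mathcal D(\phi\circ L)$, with equality if $N_M=N_\star$. By (3), the matrix $P=LL_\star^{-1}$ has the required properties. ∎

**Example 3.5.** The Euclidean geometry is not always optimal. For $\phi=\theta_1^2+2\theta_2^2$, the algebra $\mathcal B(\phi)$ contains $\|\nabla\phi\|^2=\frac12\Delta(\phi^2)-\phi\Delta\phi$. It therefore contains $x_1^2,x_2^2$, and then $x_1,x_2$. So $\mathcal D(\phi)$ contains $\partial_{y_j}$ and $[\partial_{y_j},X_0]=\partial_{x_j}$, and $N_{\mathrm{Id}}=0$. In contrast, $M=\mathrm{diag}(2,1)$ conserves $e^\gamma(\theta_1v_2-\theta_2v_1)$.

## 4. Consequences for Neural Networks

### 4.1 PCA, deep linear networks and tensor networks

**Proposition 4.1.** *The following models are Gram-stable.*

1. *Models whose components are monomials.*
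2. *Layered models in which each $\phi_i$ is a sum of distinct monomials with one factor per layer, no two monomials of the same $\phi_i$ differ in exactly one factor, and all weights of a layer occur equally often in $\phi$.*
3. *Concatenations of Gram-stable models on disjoint sets of parameters.*

See Appendix E for the proof. The second item covers $U_1\cdots U_q$ for all depths and widths, since two distinct paths with the same ends differ in at least two edges. It covers CP, Tucker and tensor-train factorizations for the same reason, as well as products of one-dimensional convolution filters. The third item adds the reparametrization $(Q_h^\top K_h,V_h^\top O_h)_h$ of multi-head attention.

**Corollary 4.2.** *For all these models, Theorem 2.2 holds with $M_\star=\mathrm{Id}$. In particular, for $\phi=UV^\top$ with $U\in\mathbb R^{n\times r}$, $V\in\mathbb R^{m\times r}$ and $(n,m)\ne(1,1)$,*
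$$N_\star=\tfrac12\,\varrho\,(2r-1-\varrho),\qquad \varrho=\min\{r,2(n+m)\}.$$

The formula is the Euclidean count of [MGP, Theorem 4.3]. For $r\le n+m$, every regular geometry thus loses at least $r$ of the $r(r+1)/2$ laws of Euclidean gradient flow.

Most preconditioners lose more. For $U_l\in\mathbb R^{n_{l-1}\times n_l}$, call *gauge transformation* a map $U_l\mapsto g_{l-1}^{-1}U_lg_l$, where the $g_l$ are invertible and $g_0,g_q$ are identities.

**Theorem 4.3.** *Let $\phi=U_1\cdots U_q$ with $q\ge2$, with $n_0,n_q\ge2$, and with hidden widths at least $3$. A constant geometry satisfies $N_M=N_\star$ if and only if $M=\Gamma M'\Gamma^\top$, where $\Gamma$ is a gauge transformation and:*

- *for $q=2$, $M'$ multiplies the stacked matrix $(U_1;U_2^\top)$ on the left by a positive definite matrix;*
- *for $q\ge3$, $M'(U_1,\dots,U_q)=(AU_1,c_2U_2,\dots,c_{q-1}U_{q-1},U_qA')$ with $A,A'$ positive definite and $c_l>0$.*

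The proof is in Appendix F.

### 4.2 MLP: ReLU networks of any depth

The reparametrization $\phi_{\mathtt{ReLU}}$ lists the products of weights along paths (Stock & Gribonval, 2023). Its components are monomials, with or without biases.

**Theorem 4.4.** *If the components of $\phi$ are monomials and every parameter occurs in one of them, then $N_\star=0$. So for a regular analytic geometry on a connected domain, every law is locally constant.*

The proof is in Appendix E. As in [MGP], beyond two layers this concerns the laws of $\phi_{\mathtt{ReLU}}$. A deep network may conserve more near parameters where the data cannot excite every path.

### 4.3 NMF and other degenerate geometries

The Shannon metric vanishes at the origin, so it is not regular. Without regularity the answer changes. Let $D-\ell$ be the generic rank of $\partial\phi$.

**Proposition 4.5.** *If $M$ is invertible on $\tilde\Omega$, then $N(\alpha)\le2\ell$ everywhere. Equality is attained, with $b=-\tau(t)v$, by a rational $M(\theta)$ that is positive definite on a dense open subset of $\mathbb R^D$.*

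The proof, in Appendix G, also shows that analyticity cannot be dropped from Theorem 2.2(3). The table summarizes the counts for two layers and $r$ hidden neurons. Its first two rows are recalled from Marcotte et al. (2023) and [MGP].

| | $UV^\top$, $r\le\min(n,m)$ | ReLU |
|---|---|---|
| Euclidean gradient flow | $r(r+1)/2$ | $r$ |
| Euclidean momentum | $r(r-1)/2$ | $0$ |
| Momentum, best regular geometry | $r(r-1)/2$ | $0$ |
| Momentum, best geometry positive definite on a dense open set | $2r^2$ | $2r$ |

**Example 4.6 (NMF).** For $M=\mathrm{diag}(\dot\theta+\tau\theta)$, the computations of [MGP] find no law. Take instead $M=\mathrm{diag}(\theta)$ on the positive orthant, with $b=-\tau v$. The entries of $a=1_n^\top U-1_m^\top V$ satisfy $\langle\nabla a_j,M\nabla\phi_i\rangle=0$, so $\ddot a+\tau\dot a=0$. This gives $2r$ independent laws, the entries of $e^\gamma\dot a$ and of $a-se^\gamma\dot a$.

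**Example 4.7 (Invertibility is not enough).** Let $n=m\ge r$, let $b=-\tau v$, and let $M$ exchange the blocks $U$ and $V$. With $G=\nabla F(UV^\top)$, the flow reads $\ddot U+\tau\dot U=-G^\top U$ and $\ddot V+\tau\dot V=-GV$. It conserves the $r^2$ entries of $e^\gamma(U^\top\dot V-\dot U^\top V)$, which are independent where $U$ has rank $r$.

### 4.4 Gradient flows

Theorem 2.4 is false for the first-order flow $\dot\theta=-M\nabla\mathcal E$.

**Example 4.8.** Let $\theta=(a,w,z)\in\mathbb R\times\mathbb C\times\mathbb C$ and $\phi=az+w\bar z\in\mathbb C\simeq\mathbb R^2$. This is a symmetric $2\times2$ matrix applied to a vector. It is Gram-stable, since it is bilinear and $\beta(\phi)=\mathrm{diag}(2,2,2,3,3)$. Its Euclidean gradient flow has at most one independent law. With $M=\mathrm{diag}(3,1,1,1,1)$ there are two:
$$\tfrac13a^2+|w|^2-|z|^2,\qquad \mathrm{Re}(w\bar z^2)-\tfrac23a|w|^2-\tfrac13a|z|^2+\tfrac2{27}a^3 .$$
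Both claims are checked in Appendix H.

## Conclusion

Each homogeneous model has a canonical maximal family of momentum laws, and for the usual architectures it is the Euclidean one. Any Euclidean count, whether proved or computed, is therefore an optimal bound over regular geometries for these architectures. We do not compute that count for general deep networks. Non-homogeneous models, such as linear networks with biases, and data-dependent preconditioners remain outside our results.

## References

- Alexandrino, M. M. and Radeschi, M. Isometries between leaf spaces. *Geom. Dedicata* 174, 2015.
- Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.
- Birkes, D. Orbits of linear algebraic groups. *Ann. of Math.* 93, 1971.
- Böhm, C. and Lafuente, R. A. Real geometric invariant theory. arXiv:1701.00643, 2017.
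- Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- Hermes, H. Nilpotent and high-order approximations of vector field systems. *SIAM Review* 33, 1991.
- Jablonski, M. Distinguished orbits of reductive groups. arXiv:0806.3721, 2008.
- Kempf, G. and Ness, L. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.
- Luna, D. Adhérences d'orbite et invariants. *Invent. Math.* 29, 1975.
- Lytchak, A. and Radeschi, M. Algebraic nature of singular Riemannian foliations in spheres. *J. Reine Angew. Math.* 744, 2018.
- Marcotte, S., Gribonval, R., and Peyré, G. Abide by the law and follow the flow. *NeurIPS*, 2023.
- [MGP] Marcotte, S., Gribonval, R., and Peyré, G. Keep the momentum: Conservation laws beyond Euclidean gradient flows. *ICML*, 2024.
- Marcotte, S., Gribonval, R., and Peyré, G. Transformative or conservative? Conservation laws for ResNets and Transformers. *ICML*, 2025.
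- Mendes, R. A. E. and Radeschi, M. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.* 30, 2020.
- Nguyen, K. and Montúfar, G. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- Richardson, R. W. and Slodowy, P. J. Minimum vectors for real reductive algebraic groups. *J. London Math. Soc.* 42, 1990.
- Stock, P. and Gribonval, R. An embedding of ReLU networks and an analysis of their identifiability. *Constr. Approx.* 57, 2023.
- Tanaka, H. and Kunin, D. Noether's learning dynamics. *NeurIPS*, 2021.
- Wibisono, A., Wilson, A. C., and Jordan, M. I. A variational perspective on accelerated methods in optimization. *PNAS* 113, 2016.
- Yi, J. and You, L. Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272, 2026.

## A. Proof of Proposition 3.1

Substitute $(t,\theta,v)=(t_0+\varepsilon^2s,\varepsilon^3x,\varepsilon y)$. By homogeneity,
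$$\varepsilon^2\chi_0=\partial_s+y\cdot\partial_x+\varepsilon\,b\cdot\partial_y,\qquad \varepsilon^{4-3q_i}\chi_i=(M\nabla\phi_i(x))\cdot\partial_y,$$
where $b$ and $M$ are evaluated at $(t_0+\varepsilon^2s,\varepsilon^3x,\varepsilon y)$. The right-hand sides are smooth in $(\varepsilon,s,x,y)$, including at $\varepsilon=0$. There they are the fields of the constant geometry $M_0$ with $\tau=0$.

Choose a point $(s,x,y)$ and $2D+1-N_{M_0}$ iterated brackets of these limit fields that are independent at that point. The same brackets stay independent for small $\varepsilon>0$, and the corresponding states tend to $(t_0,0,0)$. ∎

## B. Proof of Proposition 3.2

Write $\mathcal B=\mathcal B(\psi)$ and $\mathcal D=\mathcal D(\psi)$.

**Step 1: algebraic closure.** Since $K_{fg}=fK_g+gK_f$, the set $\mathcal B$ is an algebra containing the constants. By definition of $\mathcal D$:

(a) If $\nabla f$ is a combination, with rational coefficients, of gradients of elements of $\mathcal B$, then $f\in\mathcal B$.

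Suppose $\sum_jc_jf^j=0$ is a nontrivial relation with $c_j\in\mathcal B$, of minimal degree. Then $(\sum_jjc_jf^{j-1})\nabla f=-\sum_jf^j\nabla c_j$. The factor on the left is nonzero by minimality, so $f\in\mathcal B$ by (a).

**Step 2: gradient steps.** We claim:

(b) For $f,g\in\mathcal B$, all coefficients in $\lambda$ of $f(x+\lambda\nabla g(x))$ belong to $\mathcal B$.

For a polynomial $\Phi(x,y)$, let $Y_\Phi=\nabla_x\Phi\cdot\partial_y-\nabla_y\Phi\cdot\partial_x$, so that $Y_f=K_f$. Comparing components gives $[X_0,Y_\Phi]=Y_{X_0\Phi}$ and $[K_g,Y_\Phi]=Y_{K_g\Phi}$. Hence $Y_\Phi\in\mathcal D$ for
$$\Phi=K_g^jX_0^jf=j!\,D^jf(x)[\nabla g,\dots,\nabla g].$$
This polynomial depends only on $x$, so it lies in $\mathcal B$. This proves (b). The case $j=1$ gives $\langle\nabla f,\nabla g\rangle\in\mathcal B$.

**Step 3: the Laplacian.** We may assume $\mathcal B\neq\mathbb R$. Choose $f_1,\dots,f_p\in\mathcal B$ whose gradients form a basis, over $\mathbb R(x)$, of the span of $\nabla\mathcal B$. Fix $g\in\mathcal B$, and put $H=\nabla^2g$ and $F_\lambda(x)=x+\lambda\nabla g(x)$.

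Let $G(\lambda,x)$ be the Gram determinant of the vectors
$$\nabla(f_j\circ F_\lambda)(x)=(I+\lambda H(x))\,\nabla f_j(F_\lambda(x)).$$
By (b), $G\in\mathcal B[\lambda]$. On the dense open set $R=\{x:G(0,x)\ne0\}$, the gradient of every element of $\mathcal B$ lies in $\nu(x)=\mathrm{span}_j\nabla f_j(x)$.

We show that $I+\lambda H(x)$ is invertible on $O=\{(\lambda,x):x\in R,\ G(\lambda,x)\neq0\}$. On $O$, the vectors above form a basis of $\nu(x)$. The polynomial $g+\frac\lambda2\|\nabla g\|^2\in\mathcal B$ has gradient $(I+\lambda H)\nabla g$. So there are smooth functions $c_j$ on $O$ such that $I+\lambda H$ annihilates $\nabla g-\sum_jc_j\nabla f_j\circ F_\lambda$. The polynomial $\det(I+\lambda H(x))$ in $(\lambda,x)$ is nonzero, so by continuity
$$\nabla g(x)=\sum_jc_j(\lambda,x)\,\nabla f_j(F_\lambda(x))\qquad\text{on }O.$$

Suppose $(I+\lambda H(x))z=0$ at a point of $O$. Differentiate this identity in $x$ along $z$. The derivative of $F_\lambda$ along $z$ vanishes, so
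$$Hz=\sum_j(\partial_zc_j)\nabla f_j(F_\lambda(x)).$$
Applying $I+\lambda H$ gives $0=\sum_j(\partial_zc_j)\nabla(f_j\circ F_\lambda)(x)$. So all $\partial_zc_j$ vanish. Hence $Hz=0$ and $z=-\lambda Hz=0$, as required.

It follows that for $x\in R$, each nonzero eigenvalue $\kappa$ of $H(x)$ satisfies $G(-1/\kappa,x)=0$. Take a smooth curve in $R$ on which $f_1,\dots,f_p$ are constant. All elements of $\mathcal B$ are constant on it, so $G(\cdot,x)$ is a fixed nonzero polynomial along it. The eigenvalues of $H$ therefore stay in a finite set, and $\Delta g=\mathrm{tr}\,H$ is constant on the curve. Thus $\nabla\Delta g\in\nu$ on $R$, and $\Delta g\in\mathcal B$ by (a).

**Step 4: Gram matrices.** As in Mendes & Radeschi (2020), set $f\bullet_0g=fg$ and $f\bullet_{j+1}g=\sum_l\partial_lf\bullet_j\partial_lg$. Then
$$2f\bullet_{j+1}g=\Delta(f\bullet_jg)-\Delta f\bullet_jg-f\bullet_j\Delta g,$$
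so $\mathcal B$ is closed under every $\bullet_j$. For $\xi\in B(\psi)$, expanding the linear forms that are the derivatives of $\xi_i$ of order $q_i-1$ gives
$$x^\top\beta(\xi)x=\sum_i\frac{\xi_i\bullet_{q_i-1}\xi_i}{(q_i-1)!}\in\mathcal B.$$
Finally, $T_{\beta(\xi)}f=\frac12\langle\nabla(x^\top\beta(\xi)x),\nabla f\rangle\in\mathcal B$ for every $f\in\mathcal B$, and $T_{\beta(\xi)}$ preserves degrees. ∎

## C. Proof of Proposition 3.3

For the Fischer product, multiplication by $x_j$ is adjoint to $\partial_j$, and orthogonal changes of variables are isometries. On $E$ we have
$$T_X^*=T_{X^\top},\quad \langle T_X\xi,\xi\rangle=\mathrm{tr}(X\beta(\xi)),\quad \xi\circ e^X=e^{T_X}\xi,\quad [T_X,T_Y]=T_{[Y,X]},$$
and $\beta(\xi\circ k)=k^\top\beta(\xi)k$ for orthogonal $k$.

Let $\delta(g)=\mathrm{tr}[(\log gg^\top)^2]$. This is a smooth function on $GL_D$ with compact sublevel sets.

**Lemma C.1.** *Let $S,X$ be symmetric and $k$ orthogonal.*

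1. *At $\lambda=0$, both $\delta(e^{\lambda X}e^Sk)$ and $\delta(e^Se^{\lambda X}k)$ have derivative $8\,\mathrm{tr}(SX)$.*
2. *If $\mathrm{tr}(S\beta(\xi))=\mathrm{tr}(S\beta(\xi\circ e^S))=0$, then $T_S\xi=0$, and so $\xi\circ e^S=\xi$.*

*Proof.* The differential of $Q\mapsto\mathrm{tr}[(\log Q)^2]$ is $2\,\mathrm{tr}(Q^{-1}\log Q\;dQ)$. Evaluate it at $Q=e^{2S}$ with $dQ=XQ+QX$, and then with $dQ=2e^SXe^S$. This gives the first item.

For the second, the function $\lambda\mapsto\|\xi\circ e^{\lambda S}\|^2$ has derivative $2\,\mathrm{tr}(S\beta(\xi\circ e^{\lambda S}))$ and second derivative $4\|T_Se^{\lambda T_S}\xi\|^2\ge0$. Its derivative vanishes at $0$ and at $1$, so its second derivative vanishes on $[0,1]$. ∎

Let $B=B(\phi\circ L)$ and $\mathcal C=\{g\in GL_D:\phi\circ g\in B\}$. This set is closed and contains $L$. So $\delta$ attains its minimum on $\mathcal C$, at some $g$ with polar decomposition $e^Sk$. Two curves through $g$ stay in $\mathcal C$.

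- By Gram-stability, the components of $\phi\circ e^{\lambda\beta(\phi)}$ are linear combinations of the $\phi_i$. Hence $e^{\lambda\beta(\phi)}g\in\mathcal C$.
- Since $B$ is Gram-closed, $ge^{\lambda\beta(\phi\circ g)}=e^Se^{\lambda\beta(\phi\circ e^S)}k\in\mathcal C$.

Lemma C.1(1) gives $\mathrm{tr}(S\beta(\phi))=\mathrm{tr}(S\beta(\phi\circ e^S))=0$. By Lemma C.1(2), $\phi\circ k=\phi\circ g\in B$. ∎

## D. Proof of Proposition 3.4

Without Gram-stability, the minimum that we need may not be attained. We pass to a limit where it is, and then correct by a unipotent change of variables. We use the real Hilbert–Mumford criterion (Birkes, 1971; Richardson & Slodowy, 1990; see also Böhm & Lafuente, 2017, Theorem 1.1):

> Let $G$ be a real algebraic matrix group, closed under transposition, acting rationally on a real vector space. For every vector there is a symmetric $A\in\mathrm{Lie}(G)$ such that its image under $e^{\lambda A}$ converges, as $\lambda\to+\infty$, to a vector with closed orbit.

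Let $G_j=\{g\in GL_D:B_j\circ g=B_j\circ g^\top=B_j\}$, with Lie algebra $\mathfrak s_j$. It is real algebraic and closed under transposition. Since $B_j$ is Gram-closed, $\beta(\xi)\in\mathfrak s_j$ for all $\xi\in B_j$.

Start from $\psi\in\phi\circ GL_D$ and $g\in GL_D$ with $\psi\in B_1$ and $\psi\circ g\in B_2$. For $g_j\in G_j$, we may replace $(\psi,g)$ by $(\psi\circ g_1,g_1^{-1}gg_2)$.

**Step 1: a closed orbit.** Apply the criterion to the action of $G_1\times G_2$ on the pair $(g,g^{-1})$. It gives symmetric $A_j\in\mathfrak s_j$ such that
$$g_\infty=\lim_{\lambda\to+\infty}e^{-\lambda A_1}ge^{\lambda A_2}$$
exists in $GL_D$, and $\mathcal O=G_1g_\infty G_2$ is closed in $GL_D$. The limit lies in the kernel $\mathcal F$ of the self-adjoint operator $\sigma:h\mapsto hA_2-A_1h$.

Let $Z_j$ be the centralizer of $A_j$ in $G_j$. We check that $Z_1g_\infty Z_2$ is closed too, by an argument going back to Luna (1975). The closed orbit $\mathcal O$ is an embedded submanifold. At $h\in\mathcal O\cap\mathcal F$, its tangent space consists of the matrices $X_1h+hX_2$ with $X_j\in\mathfrak s_j$, and
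$$\sigma(X_1h+hX_2)=[X_1,A_1]h+h[X_2,A_2].$$
So this tangent space is $\sigma$-invariant, and its intersection with $\mathcal F$ is the tangent space of $Z_1hZ_2$. Orthogonal projection onto the tangent space of $\mathcal O$ preserves $\mathcal F$ and is injective on $\mathcal O$ near $h$. It maps $Z_1hZ_2$ onto a neighborhood of the projection of $h$ in that intersection. Hence $\mathcal O\cap\mathcal F$ agrees with $Z_1hZ_2$ near $h$. All these orbits are therefore open in $\mathcal O\cap\mathcal F$, and so they are closed.

**Step 2: normalization.** Acting by $Z_1\times Z_2$, we may assume that $g_\infty=e^Sk$ minimizes $\delta$ on $Z_1g_\infty Z_2$. Replace $B_2$, $g$, $A_2$ by $B_2\circ k^\top$, $gk^\top$, $kA_2k^\top$. Then $g_\infty=e^S$, and it remains to find a point of $\phi\circ GL_D$ in $B_1\cap B_2$.

The relation $A_1e^S=e^SA_2$ and its transpose show that $A_1$ commutes with $e^{2S}$. So $A_1=A_2=:A$ commutes with $S$.

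By Lemma C.1(1), $S$ is orthogonal to the symmetric elements of $\mathfrak s_j$ that commute with $A$. The space $\mathfrak s_j$ is the orthogonal sum of its intersections with the eigenspaces of $\mathrm{ad}\,A$, and $S$ lies in the zero eigenspace. So $S$ is orthogonal to all symmetric elements of $\mathfrak s_j$. Lemma C.1(2) now gives
$$\xi\in B_1\ \text{ and }\ \xi\circ e^S\in B_2\quad\Longrightarrow\quad T_S\xi=0.\tag{4}$$

Let $\mathfrak u$ be the sum of the eigenspaces of $\mathrm{ad}\,A$ with positive eigenvalues. Then $\mathcal U=I+\mathfrak u=\exp\mathfrak u$ is a group normalized by $e^S$. By the definition of $g_\infty$, we have $g\in\mathcal Ue^S$.

Decompose $E=\bigoplus_wE_w$ into eigenspaces of $-T_A$, and call $w$ the *weight*. The spaces $B_j$ and $B_j^\perp$ are graded by weight, and $T_S$ preserves weights. If $[A,X]=cX$, then $T_X$ raises weights by $c$.

**Step 3: an orthogonality relation.** We claim that
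$$X\in\mathfrak u\ \text{ and }\ X\perp\mathfrak u\cap\mathfrak s_j\quad\Longrightarrow\quad T_XB_j\perp B_j.\tag{5}$$
We may assume $[A,X]=cX$ with $c>0$. Then $X\perp\mathfrak s_j$, so also $X+X^\top\perp\mathfrak s_j$. For $\xi\in B_j$, this gives $\langle T_{X+X^\top}\xi,\xi\rangle=\mathrm{tr}((X+X^\top)\beta(\xi))=0$. By polarization,
$$\langle T_X\xi,\xi'\rangle+\langle T_{X^\top}\xi,\xi'\rangle=0\qquad\text{for }\xi,\xi'\in B_j.$$
If $\xi$ and $\xi'$ each have a single weight, at most one of the two terms is nonzero. So both vanish, which proves (5).

**Step 4: matching the weights one at a time.** We show by induction on $w$ that there are $\psi,\psi'\in\phi\circ GL_D$ with
$$\psi\in B_1,\qquad \psi'\circ e^S\in B_2,\qquad \psi'\in\psi\circ\mathcal U,\qquad \psi_{<w}=\psi'_{<w}.$$
For the lowest weight, take $\psi'=\psi\circ ge^{-S}$.

Assume this holds for $w$, and put $\eta=\psi_{<w}$. By the grading and (4), $T_S\eta=0$ and $\eta\in B_1\cap B_2$. Define
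$$\Lambda X=(T_X\eta)_{\le w}\quad(X\in\mathfrak u),\qquad W=\Lambda(\mathfrak u)\cap E_w .$$
We record three facts.

(i) Suppose $\xi_{<w}=\eta$ and $X\in\mathfrak u$. Then $(\xi\circ e^X)_{<w}=\eta$ if and only if $\Lambda X\in E_w$, and in that case $(\xi\circ e^X)_w=\xi_w+\Lambda X$. Indeed, $\xi\circ e^X-\xi=(I+\frac12T_X+\cdots)T_X\xi$, and $T_X$ strictly raises weights.

(ii) The spaces $W$ and $W^\perp$ are $T_S$-invariant. Indeed, $T_S$ is self-adjoint and $T_S\Lambda X=\Lambda[X,S]$.

(iii) If $\xi\in B_j$ and $\xi_{<w}=\eta$, then some $\tilde\xi\in B_j\cap(\xi\circ\mathcal U)$ satisfies $\tilde\xi_{<w}=\eta$ and $\tilde\xi_w\perp W$.

To prove (iii), let $\Pi$ and $\pi$ be the orthogonal projections onto $B_j$ and $\mathfrak u\cap\mathfrak s_j$. We have $\Lambda(\mathfrak u\cap\mathfrak s_j)\subseteq B_j$, so (5) gives $\Pi\Lambda=\Lambda\pi$. Thus $\Pi$ preserves $W$ and commutes with the orthogonal projection onto $W$. The projection of $\xi_w$ onto $W$ therefore lies in $B_j$, and it equals $\Lambda X$ for some $X\in\mathfrak u\cap\mathfrak s_j$. By (i), $\tilde\xi=\xi\circ e^{-X}$ has the required properties.

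Now apply (iii) to $\psi\in B_1$ and to $\psi'\circ e^S\in B_2$, and compose the second result with $e^{-S}$. The new $\psi$ and $\psi'$ still satisfy the induction hypothesis. By (ii), both $\psi_w$ and $\psi'_w$ are orthogonal to $W$. By (i), their difference lies in $W$. So $\psi_w=\psi'_w$, which completes the induction.

After the highest weight we have $\psi=\psi'$. Then (4) gives $\psi=\psi\circ e^S\in B_1\cap B_2$. ∎

## E. Proofs of Proposition 4.1 and Theorem 4.4

**Proposition 4.1.** For a monomial $f$ and $j\ne l$, the derivatives $\partial_jf$ and $\partial_lf$ are orthogonal. So in the first case $\beta(\phi)$ is diagonal, and $T_{\beta(\phi)}$ rescales each $\phi_i$.

In the second case, $\partial_j\phi_i$ and $\partial_l\phi_i$ share no monomial when $j\ne l$. For weights of different layers, the multidegrees differ. For weights of the same layer, this is the assumption on the monomials. The diagonal entry $\beta_{jj}$ counts the occurrences of weight $j$. So $\beta(\phi)$ is scalar on each layer, and $T_{\beta(\phi)}\phi$ is a multiple of $\phi$.

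In the third case, $\beta(\phi)$ is block diagonal, with the Gram matrices of the pieces as its blocks. ∎

**Theorem 4.4.** Let $f$ be a component, a multiple of $x^a$ with $a_j\ge1$. By (b) of Appendix B,
$$f(x+\lambda\nabla f)=f\prod_l\Big(1+\lambda\frac{a_lf}{x_l^2}\Big)^{a_l}$$
is a nonzero element of $\mathcal B(\phi)[\lambda]$. It vanishes at $\lambda=-x_j^2/(a_jf)$. So $x_j$ is algebraic over $\mathcal B(\phi)$, and hence belongs to it.

Thus $\mathcal D(\phi)$ contains $X_0$, every $\partial_{y_j}$, and every $[\partial_{y_j},X_0]=\partial_{x_j}$. So $N_{\mathrm{Id}}=0$. Proposition 4.1 and Theorems 2.4 and 2.2(3) conclude. ∎

## F. Proof of Theorem 4.3

**Linear symmetries.** We first show that $T_X\phi=0$ forces $X$ into the Lie algebra of the gauge group. Let $X_{ll'}$ be the block of $X$ from layer $l'$ to layer $l$. The terms of $T_X\phi$ with $l\ne l'$ have distinct multidegrees, so each vanishes separately. Take $l'>l$, the other case being symmetric. Cancelling the free outer factors gives
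$$X_{ll'}(U_{l'})\,U_{l+1}\cdots U_{l'}=0.$$

If $l'>l+1$, the factor $U_{l+1}$ is free, so $X_{ll'}=0$. If $l'=l+1$, write $X_{ll'}(U)=\sum_jX^j(u_j)$, where the $u_j$ are the columns of $U$. Separating multidegrees gives $X^j(u_j)u_i=0$ for $i\neq j$. There are at least two columns, so again $X_{ll'}=0$.

The diagonal terms say that $X_{11}(U_1)U_2\cdots U_q$ equals $U_1$ times a matrix independent of $U_1$. Let a column of $U_2\cdots U_q$ run through the standard basis. This gives $X_{11}(U_1)=U_1C$ for a fixed $C$. Subtract the gauge generator $(U_1C,-CU_2,0,\dots,0)$, cancel $U_1$, and conclude by induction on $q$.

**Necessity.** Let $\mathcal R=\prod_{0<l<q}SO(n_l)$ be the group of hidden rotations. For $X\in\mathrm{Lie}(\mathcal R)$, the function $\langle Xx,y\rangle$ is annihilated by $X_0$ and by the $K_{\phi_i}$.

Suppose $N_M=N_\star$. By Proposition 3.3, we can choose $L$ with $LL^\top=M$ and $\mathcal D(\phi)\subseteq\mathcal D(\phi\circ L)$. The dimensions agree, so the two spaces are equal. Hence $T_X(\phi_i\circ L)=K_{\phi_i\circ L}\langle Xx,y\rangle=0$, which means $T_{LXL^{-1}}\phi=0$.

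So $L\mathcal RL^{-1}$ is a compact connected subgroup of the gauge group $\prod_lGL(n_l)$, of dimension $\dim\mathcal R$. It therefore equals $\Gamma\mathcal R\Gamma^{-1}$ for a gauge transformation $\Gamma$. It preserves $M=LL^\top$ under congruence, so $M'=\Gamma^{-1}M\Gamma^{-\top}$ commutes with $\mathcal R$.

For $n_l\ge3$, the standard representation of $SO(n_l)$ is absolutely irreducible. For $q=2$, both layers are sums of copies of it. For $q\ge3$, the layers are sums of copies of pairwise non-isomorphic absolutely irreducible representations, with multiplicity one in the middle layers. Schur's lemma gives the stated form of $M'$.

**Sufficiency.** Since $\phi\circ\Gamma=\phi$, we may take $M=M'$ and $L=M'^{1/2}$. For $q\ge3$, the components of $\phi\circ L$ have the same span as those of $\phi$, so $N_M=N_{\mathrm{Id}}$. For $q=2$, the model $\phi\circ L$ is $\mathcal R$-invariant, so all the functions $\langle Xx,y\rangle$ above are laws. They contain $N_{\mathrm{Id}}$ independent ones, by [MGP, Proposition 4.2 and Theorem 4.3]. ∎

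## G. Proof of Proposition 4.5

The bracket $[\chi_i,\chi_0]$ has $t$-component $0$ and $\theta$-component $M\nabla\phi_i$. Together with $\chi_0$ and the $\chi_i$, these brackets span at least $1+2(D-\ell)$ dimensions on a dense set. The upper bound follows from (2) and lower semicontinuity.

For equality, let $P(\theta)$ be the orthogonal projector onto $\mathrm{span}_i\nabla\phi_i(\theta)$. It is rational on the dense open set where the rank is $D-\ell$. Fix $\theta_0\neq0$ in that set, and put
$$M(\theta)=P(\theta_0)+I-P(\theta).$$
This matrix is positive semidefinite and equals $I$ at $\theta_0$. So it is positive definite on a dense open set.

Moreover, $M\nabla\phi_i=P(\theta_0)\nabla\phi_i$. Hence $z=(I-P(\theta_0))\theta$ satisfies $\ddot z+\tau\dot z=0$ in a space of dimension $\ell$. The coordinates of $e^\gamma\dot z$ and of $z-se^\gamma\dot z$ are $2\ell$ independent laws.

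Finally, glue $M$ near $\theta_0$ to the identity with a cutoff function. The result is a smooth regular geometry on all of $\mathbb R^D$ with $N(\alpha)=2\ell$ for $\theta$ near $\theta_0$. So Theorem 2.2(3) fails for smooth geometries whenever $N_\star<2\ell$. ∎

## H. Details for Example 4.8

For $M=\mathrm{diag}(c,1,1,1,1)$ and $g\in\mathbb C$, the preconditioned gradient of $\mathrm{Re}(\bar g\phi)$ is the linear field
$$A_g(a,w,z)=\big(c\,\mathrm{Re}(\bar gz),\ gz,\ ga+\bar gw\big).$$
Put $\mu=\mathrm{Re}(\bar gz)$ and $\mu'=\mathrm{Re}(g\bar wz)$. The derivatives along this field are:

| function | $a$ | $\lvert w\rvert^2$ | $\lvert z\rvert^2$ | $\mathrm{Re}(w\bar z^2)$ |
|---|---|---|---|---|
| derivative | $c\mu$ | $2\mu'$ | $2a\mu+2\mu'$ | $(\lvert z\rvert^2+2\lvert w\rvert^2)\mu+2a\mu'$ |

For $c=3$, both functions of Example 4.8 therefore have derivative zero. Their gradients at $(0,0,1)$ are $(0,0,-2)$ and $(-\frac13,1,0)$, which are independent.

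For $c=1$, the commutator $R=[A_1,A_i]$ is the map $(a,w,z)\mapsto(0,-2iw,iz)$. At $(0,0,1)$, the fields $A_1$, $A_i$, $R$ and $[R,A_i]$ take the values
$$(1,1,0),\qquad(0,i,0),\qquad(0,0,i),\qquad(-1,3,0).$$
These are independent over $\mathbb R$. So the generated Lie algebra has rank at least $4$ on a dense open subset of $\mathbb R^5$, and no two laws can be independent. ∎
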